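\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ph}{\widehat P}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\G}{\mathcal G_n}
\newcommand{\LL}{\mathcal L}
\newcommand{\go}{g^{\circ}}

\title{\Large\textbf{Deep Copula Classifier: An Elementary Proof of\\ Consistency and the Convergence Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aich and Aich introduced the Deep Copula Classifier (DCC) and stated that it is Bayes-consistent, with excess risk $O_p(n^{-r/(2r+d)})$ up to logarithms for $r$-smooth copulas. We give short, self-contained proofs of both statements. Consistency follows from the law of large numbers and Pinsker's inequality. The rate follows from a union bound and one inequality for ranks, which we prove by revealing the sample in a random order. No Rademacher complexity, neural estimation theorem or Sobolev embedding is used. The original assumptions include an assertion about the error of the trained network, and we derive this assertion as well. For the rate, the derivation requires two optional numerical shortcuts to be accurate enough, and we show by example that some such requirement is needed.
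\end{abstract}

\section{Introduction}

A generative classifier fits a density to each class and then applies Bayes' rule. Sklar's theorem \citep{sklar} splits each density into its marginals and a copula density, which carries the dependence between features. The Deep Copula Classifier of \citet{aich}, cited below as AA, estimates the marginals by classical methods and fits each copula density with a neural network.

AA argue for consistency and a convergence rate through uniform convergence of the fitted densities. Their argument invokes Rademacher and Gaussian complexity bounds, an estimation theorem of \citet{farrell}, and Sobolev embedding. It also leaves steps open. Appendix A.3 of AA bounds a squared error by $O(n^{-2r/(2r+d)})+O(n^{-r/(2r+d)})$ and then keeps only the smaller term. It converts an $L^2$ rate into the same uniform rate, which Sobolev embedding does not give. It also treats the network's training points as independent, although they are ranks.

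Uniform convergence is more than classification needs. Working in $L^1$, we obtain:
\begin{enumerate}
\item \textbf{Reduction}: the excess risk is at most the $L^1$ error of the fitted copulas plus a one-dimensional estimation error (Lemma~\ref{lem:reduce}).
\item \textbf{Consistency}: a one-paragraph argument shows that this $L^1$ error vanishes (Theorem~\ref{thm:cons}).
\item \textbf{Rate}: a likelihood inequality that holds directly for ranks gives the exponent $r/(2r+d)$ (Theorem~\ref{thm:rate}).
\end{enumerate}

One point about the hypotheses matters. Assumption (3) of AA closes by asserting that the estimation and normalization errors of the trained network have the target order. If this counts as a hypothesis, both theorems follow from Lemma~\ref{lem:reduce} alone. That would assume the hard part, so we also prove the theorems without it. Consistency then needs nothing further. Neither does the rate, when the CDFs are empirical and the normalizer is exact or redrawn during training. Smoothing the CDFs or reusing one Monte Carlo batch requires more accuracy than AA specify; otherwise the rate can fail (Proposition~\ref{prop:fail}).

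Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:theory} states the results. Section~\ref{sec:impl} relates the conditions to the implementation, and Section~\ref{sec:con} concludes. The two theorems are proved in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\subsection{Generative Classification}
Bounding excess risk by an $L^1$ density error is classical \citep[Chapter~2]{dgl}, and AA use this bound for their rate. \citet{zhao} give excess-risk bounds for Gaussian copula classifiers. We know of no proof of the DCC theorems other than the one in AA.

\subsection{Likelihood Estimation of Copulas}
Our consistency argument is the method of \citet{wald}. For parametric copulas fitted to ranks, see \citet{genest}. A close recent analogue is \citet{liu}, who obtains $L^1$ consistency of a pseudo-posterior over compact copula families from a uniform law of large numbers. Applying Markov's inequality to the square root of a likelihood ratio is a standard route to rates for independent data \citep{barron,wong}. Studying ranks by a change of measure to the uniform law goes back to \citet{hoeffding51}; \citet{hoff} study the rank likelihood of copulas.

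\subsection{Permanent Inequalities}
Lemma~\ref{lem:grid} is a weak multidimensional form of the permanent bound of \citet{bregman}. Related bounds appear in \citet{dow} and \citet{taranenko}. The idea of averaging over a random order is taken from \citet{radha}. Our contribution is to combine such a bound with the uniform margins of a copula, so that the usual argument for independent data applies to ranks.

\section{Notation}\label{sec:notation}

\paragraph{Basic objects.}
There are $n$ training pairs, $d$ features and $K$ classes. Class $y$ has prior $\pi_y$, count $n_y$, density $p_y$, copula density $c_y$, and marginal CDFs and densities $F_{j\mid y}$ and $f_{j\mid y}$. We drop $y$ when the class is fixed, and write $F(x)=(F_1(x_1),\dots,F_d(x_d))$. Hats mark estimates. For a measure $\mu$, we write $\mu g=\int g\,d\mu$. The empirical measure of the pseudo-observations $\widehat F(X^{(i)})$ of a class is $\Ph$.

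\paragraph{Decision rule and risks.}
The Bayes rule $Y^*$ maximizes $\pi_yp_y$. The excess risk is $E(n)=R(\widehat Y_n)-R(Y^*)$, where $R$ is the error probability of a fitted rule on a new observation.

\paragraph{Norms and asymptotic notation.}
Put $\eps=n^{-r/(2r+d)}$. The symbols $\Ot$ and $\Ot_p$ hide powers of $\log n$, and $C$ denotes constants independent of $n$. Lipschitz constants refer to the maximum norm on $[0,1]^d$.

\paragraph{Standard inequalities.}
The proofs of the theorems use three textbook inequalities \citep{massart,blm}.
\begin{itemize}
\item \emph{Pinsker:} $\|p-q\|_1^2\le 2\,\KL(p\|q)$ for densities $p,q$.
\item \emph{DKW:} the empirical CDF of $m$ i.i.d.\ observations has uniform error above $s$ with probability at most $2e^{-2ms^2}$.
\item \emph{Bernstein:} the mean of $M$ i.i.d.\ centered variables with variance $\sigma^2$, bounded by $b$, exceeds $\sigma\sqrt{2s/M}+bs/M$ in absolute value with probability at most $2e^{-s}$.
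\end{itemize}

\section{Theoretical Framework}\label{sec:theory}

\subsection{Deep Copula Classifier Definition}

\begin{definition}[DCC; AA, Definition 4.2 and Algorithm 1]
For each class, the sieve $\G$ consists of densities $g=N/\int N$ on $[0,1]^d$, where $N=\mathrm{softplus}(z)$ and $z$ is a ReLU network. The fitted density $\hat g$ is a measurable maximizer over $\G$ of
\[
J_Q(g)=\Ph\log g-\log Qg-\lambda_nD(g/Qg),\qquad
D(g)=\sum_{j=1}^d\int_0^1\Big(\int g\,du_{-j}-1\Big)^2du_j .
\]
Here $0\le\lambda_n=\Ot(1)$, for example $\lambda_n=\log n$, and $Q$ is the measure used for normalization. With $\tilde c=\hat g/Q\hat g$, set
\[
\widehat p(x)=\tilde c\big(\widehat F(x)\big)\prod_{j=1}^d\widehat f_j(x_j),\qquad
\widehat Y_n(x)=\operatorname*{argmax}_y\ \hat\pi_y\,\widehat p_y(x),\qquad \hat\pi_y=n_y/n .
\]
\end{definition}

We cover three ways to normalize.
\begin{itemize}
\item \emph{Exact:} $Q$ is Lebesgue measure, as in AA's definition.
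\item \emph{Stored:} $Q$ is the empirical measure of one batch of $M$ independent uniform points.
\item \emph{Redrawn:} $\hat g$ maximizes the expectation of $J_Q$ over the batch, and an independent batch is used for prediction. This is the objective when every gradient step draws new points.
\end{itemize}
Like the theorem statements and proofs in AA, we omit the floating-point floor of $10^{-12}$.

\subsection{Regularity Conditions}\label{sec:conditions}

We keep AA's numbering. Each condition holds for every class.
\begin{enumerate}
\item[(1)] \textbf{Factorization.} The $F_j$ are continuous and strictly increasing, and $p(x)=c(F(x))\prod_jf_j(x_j)$.
\item[(2)] \textbf{Tails.} The marginals are sub-exponential.
\item[(3)] \textbf{Approximation.} The density $c\in W_2^r([0,1]^d)$, $r>d/2$, is bounded and Lipschitz, and some nonrandom $\go\in\G$ has $\|\go-c\|_\infty=\Ot(\eps)$. (AA state this before normalization; dividing by $\int N=1+\Ot(\eps)$ preserves it.)
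\item[(4)] \textbf{Sampling.} The training pairs are i.i.d.
\item[(5)] \textbf{Marginal estimates.} $\|\widehat F_j-F_j\|_\infty=O_p(n_y^{-1/2})$ and $\|\widehat f_j-f_j\|_\infty=\Ot_p(n_y^{-2/5})$.
\item[(6)] \textbf{Monte Carlo size.} $M^{-1/2}=o(\eps)$.
\item[(7)] \textbf{Priors.} Every $\pi_y$ is positive.
\end{enumerate}
We do not need AA's condition (8). We do use the two properties that AA obtain from regularizing the network (their Assumption (3), Section 5.3 and Appendix A.4). Section~\ref{sec:arch} derives them from the architecture.
\begin{enumerate}
\item[(N1)] \textbf{Lipschitz control.} For a fixed $\Lambda$, the sieve $\G$ lies in the set $\LL$ of densities whose logarithm is $\Lambda$-Lipschitz.
\item[(N2)] \textbf{Covering bound.} $\G$ contains a $1/n$-net for $\|\cdot\|_\infty$ with at most $e^{H_n}$ elements, where $H_n=\Ot(n\eps^2)$.
\end{enumerate}
A continuous density on the cube takes the value $1$, so every $g\in\LL$ satisfies $1/B\le g\le B$ with $B=e^\Lambda$. The set $\LL$ is compact in $\|\cdot\|_\infty$ by the Arzel\`a--Ascoli theorem, and (3) then gives $c\in\LL$. In particular, AA's conditions already force $c$ to be positive.

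The closing assertion of AA's Assumption (3) is \emph{not} on our list. Whether it is read in $L^1$, $L^2$ or $L^\infty$, it implies
\begin{equation}\label{eq:star}
\|\tilde c_y-c_y\|_1=\Ot_p(\eps)\quad\text{for every }y.\tag{$*$}
\end{equation}

\subsection{Consistency and Convergence}

\begin{theorem}[Consistency]\label{thm:cons}
Under the conditions of Section~\ref{sec:conditions}, with any of the three normalizers, $E(n)\to0$ in probability and
\[
\Pbb\big(\widehat Y_n(X)\ne Y\big)\longrightarrow\Pbb\big(Y^*(X)\ne Y\big).
\]
Condition {\rm(N2)} is not needed.
\end{theorem}

\noindent\textit{The proof is in} Appendix~\ref{app:cons}.

\medskip
Let $\Delta_n$ be the largest difference between $\widehat F_{j\mid y}$ and the empirical CDF at the sample points of class $y$, over all $j$ and $y$. Call the implementation \emph{accurate} if $\Delta_n=\Ot_p(\eps^2)$ and, when the batch is stored, $M\ge n$. The empirical CDF and its monotone interpolants have $\Delta_n=0$. With these CDFs and an exact or redrawn normalizer, accuracy is automatic.

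\begin{theorem}[Convergence Rate]\label{thm:rate}
Assume the conditions of Section~\ref{sec:conditions}.
\begin{enumerate}
\item[(a)] Every accurate implementation satisfies \eqref{eq:star}.
\item[(b)] Whenever \eqref{eq:star} holds, whether by {\rm(a)} or by assumption as in AA,
\[
E(n)=\Ot_p\big(n^{-r/(2r+d)}+n^{-2/5}\big).
\]
In AA's range $r/(2r+d)<2/5$, this is $E(n)=\Ot_p\big(n^{-r/(2r+d)}\big)$.
\end{enumerate}
\end{theorem}

\noindent\textit{The proof is in} Appendix~\ref{app:rate}.

\medskip
The difficulty in (a) is the dependence among the ranks. Replacing them by the independent points $F(X^{(i)})$ through a Lipschitz bound costs $n^{-1/2}$ in log-likelihood. That gives only the rate $n^{-1/4}$, which is slower than $\eps$ for every $r>d/2$. We therefore bound the likelihood of the ranks directly.

\section{Algorithm and Implementation}\label{sec:impl}

\subsection{Neural Network Architecture}\label{sec:arch}
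Spectral normalization bounds the Lipschitz constant of $z$ by some $\Lambda$. The function $\log\mathrm{softplus}$ is $1$-Lipschitz, because $x/(1+x)\le\log(1+x)$ for $x>0$. This gives (N1), which AA also state in Step 1 of their Appendix A.4.

Property (N2) is the usual parameter count (compare \citealp[Lemma~5]{schmidt}). The networks have depth $O(\log n)$ and $S_n=\Ot(n\eps^2)$ nonzero parameters. Any complexity control that keeps widths and parameters polynomial in $n$ suffices. Each layer then magnifies values and errors by at most a power of $n$, so moving each parameter by at most $s$ moves $z$, and hence $g$, by at most $n^{O(\log n)}s$. There are $n^{O(S_n)}$ ways to place the nonzero parameters. Divide their values into cells of side $n^{-O(\log n)}$, and choose one sieve member from each occupied cell. This gives $H_n=O(S_n\log^2n)$.

\subsection{Numerical Accuracy}
Neither part of the accuracy requirement can simply be deleted.

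\begin{proposition}[Inaccurate implementations]\label{prop:fail}
Let $d=r=K=2$, so that $\eps=n^{-1/3}$. In each of the following cases there are a distribution and sieves satisfying Section~\ref{sec:conditions} for which $E(n)\ge n^{-8/25}/C$ with probability bounded away from zero for large $n$:
\begin{enumerate}
\item[(i)] empirical CDFs and a stored batch of size $M=\lceil n^{3/4}\rceil$;
\item[(ii)] an exact normalizer and a suitable monotone $\widehat F$ with $\Delta_n=O(n^{-1/2})$.
\end{enumerate}
\end{proposition}

\noindent\textit{The proof is in} Appendix~\ref{app:fail}, on which the theorems do not depend. The examples use specially chosen families of networks. They show that the listed conditions alone do not imply \eqref{eq:star}.

\section{Conclusion and Future Work}\label{sec:con}

Both guarantees for DCC reduce to an $L^1$ bound on the fitted copula. Compactness shows that this error tends to zero, and a random-order inequality gives its rate. The networks enter only through (3), (N1) and (N2), so the same proofs cover any other sieve with these properties. It remains to find the rate for architectures whose densities may vanish or diverge at the boundary, as Gaussian copula densities do, and to account for optimization error.

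\appendix
\section{Detailed Proofs}\label{app:proofs}

When working with one class, we condition on the labels and put $m=n_y$. By (4) and (7), $m\ge\pi_yn/2$ with probability tending to one, and all bounds below are uniform over such $m$. The points $U_i=F(X^{(i)})$ of the class, $i=1,\dots,m$, are i.i.d.\ with density $c$.

\subsection{Two reductions}

\begin{lemma}[From risk to copula error]\label{lem:reduce}
$E(n)\le\sum_y\|\tilde c_y-c_y\|_1+\Ot_p(n^{-2/5})$.
\end{lemma}

\begin{proof}
Put $q_y=\pi_yp_y$ and $\hat q_y=\hat\pi_y\widehat p_y$. Then $E(n)=\int(q_{Y^*}-q_{\widehat Y_n})\,dx$. The integrand is at most the density of $X$. Since $\hat q_{\widehat Y_n}\ge\hat q_{Y^*}$, it is also at most $\sum_y|\hat q_y-q_y|$. By (2), some interval $I$ of length $O(\log n)$ has $\Pbb(X\notin I^d)\le1/n$. Hence
\[
E(n)\le\frac1n+\sum_y|\hat\pi_y-\pi_y|+\sum_y\int_{I^d}|\widehat p_y-p_y| ,
\]
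and the middle term is $O_p(n^{-1/2})$. Within a class,
\[
\widehat p-p=\tilde c(\widehat F)\Big(\prod_j\widehat f_j-\prod_jf_j\Big)
+\big(\tilde c(\widehat F)-\tilde c(F)\big)\prod_jf_j+(\tilde c-c)(F)\prod_jf_j .
\]
Integrate absolute values over $I^d$. By (5), $\int_I|\widehat f_j-f_j|=\Ot_p(n^{-2/5})$. As $\tilde c$ is bounded, replacing one factor at a time gives this order for the first term. The second contributes $O_p(n^{-1/2})$, as $\tilde c$ is Lipschitz. The third contributes at most $\|\tilde c-c\|_1$, by the substitution $u=F(x)$.
\end{proof}

This proof uses only that $\tilde c$ is bounded and Lipschitz, and no lower bound on $\tilde c$ or $c$. The next lemma removes the penalty and the normalizer. Put $\xi=|Q(\hat g-\go)|$ for a stored batch, and $\xi=0$ otherwise.

\begin{lemma}[Basic inequality]\label{lem:basic}
We have
\[
\Ph\log(\hat g/\go)\ge-B\xi-\Ot_p(\eps^2),\qquad
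\|\tilde c-c\|_1\le\|\hat g-c\|_1+B\xi+O_p(\eps).
\]
\end{lemma}

\begin{proof}
For fixed $g\in\LL$, the variable $Qg$ lies in $[1/B,B]$ and has mean $1$. By (6), its variance is $O(\eps^2)$ uniformly in $g$. Since $c$ has uniform margins, $D(\go/Q\go)\le d\,\|\go/Q\go-c\|_\infty^2$. The penalty at $\go$ therefore has expectation $\Ot(\eps^2)$.

Now compare the objective at $\hat g$ and at $\go$, and discard the nonnegative penalty at $\hat g$. Only the terms $\log Qg$ remain to be bounded. For the exact normalizer they vanish. For a stored batch they differ by at most $B\xi$. For a redrawn batch they are replaced by $\E\log Qg$, which is $O(\eps^2)$ uniformly on $\LL$ by a second-order expansion at $1$. This proves the first claim.

For the second, $\|\tilde c-\hat g\|_1\le B|Q\hat g-1|\le B\xi+O_p(\eps)$. The last step is Chebyshev's inequality, applied to $Q\go$ for a stored batch, and to $Q\hat g$ given $\hat g$ for a redrawn one.
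\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons} (Consistency)}\label{app:cons}

Since $\LL$ is compact, the law of large numbers applied to finite nets gives
\[
\sup_{g\in\LL}\Big|\frac1m\sum_i\log g(U_i)-\int c\log g\Big|=o_p(1),\qquad
\sup_{g\in\LL}|Qg-1|=o_p(1).
\]
In particular $\xi=o_p(1)$. Replacing the $U_i$ by the pseudo-observations changes each average by at most $\Lambda\max_j\|\widehat F_j-F_j\|_\infty=o_p(1)$. Lemma~\ref{lem:basic} and (3) now give
\[
\KL(c\|\hat g)=\KL(c\|\go)-\Ph\log(\hat g/\go)+o_p(1)\le o_p(1).
\]
By Pinsker's inequality, $\|\hat g-c\|_1=o_p(1)$. Lemmas~\ref{lem:basic} and~\ref{lem:reduce} yield $E(n)=o_p(1)$. As $0\le E(n)\le1$, its expectation also tends to zero. \qed

\subsection{A random-order inequality}

For $k\le m$, let $\Gamma_k$ be the uniform distribution on the grid spanned by the first $k$ points:
\[
\Gamma_ka=k^{-d}\sum_{i_1,\dots,i_d\le k}a(U_{i_11},\dots,U_{i_dd}).
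\]
Thus $\Gamma_k$ records the values seen in each coordinate, but not how they were matched. Ties have probability zero.

\begin{lemma}[Grid inequality]\label{lem:grid}
Let $\E_0$ denote expectation when $U_1,\dots,U_m$ are independent and uniform on $[0,1]^d$, with $m\ge d$. Let $a$ be a function with values in $(0,A]$, which may depend on the sample through $\Gamma_m$. With $\omega=d^2(1+\log m)/m$,
\[
\E_0\left[\frac{\prod_{i=1}^m a(U_i)}{(\Gamma_ma+A\omega)^m}\right]\le1 .
\]
\end{lemma}

\begin{proof}
Condition on $\Gamma_k$ and $U_{k+1},\dots,U_m$. This determines $\Gamma_k,\dots,\Gamma_m$ and $a$. The first $k$ values of each coordinate are in uniformly random order, independently across coordinates, so $U_k$ has conditional law $\Gamma_k$. Removing the factors $k=1,2,\dots,m$ in turn gives
\[
\E_0\prod_{k=1}^m\frac{a(U_k)}{\Gamma_ka}=1 .
\]
Put $W=m^{-1}\sum_k\Gamma_ka$, so that $\prod_k\Gamma_ka\le W^m$ by the AM--GM inequality. The unordered set $\mathcal S=\{U_1,\dots,U_m\}$ determines $a$, $\Gamma_m$ and $\prod_ia(U_i)$. Jensen's inequality given $\mathcal S$ therefore shows that
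\[
\E_0\Big[\prod_ia(U_i)\,\big(\E_0[W\mid\mathcal S]\big)^{-m}\Big]\le1 .
\]
Given $\mathcal S$, the points are in uniformly random order. So all terms $a(U_{i_11},\dots,U_{i_dd})$ with distinct indices have the same conditional mean $\mu$. The other terms form a fraction at most $d^2/(2k)$ of those in $\Gamma_ka$. Hence $|\E_0[\Gamma_ka\mid\mathcal S]-\mu|\le Ad^2/(2k)$. Using this for $k$ and for $m$ gives $\E_0[\Gamma_ka\mid\mathcal S]\le\Gamma_ma+Ad^2/k$. Averaging over $k$ gives $\E_0[W\mid\mathcal S]\le\Gamma_ma+A\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate} (Convergence Rate)}\label{app:rate}

Part (b) is immediate from Lemma~\ref{lem:reduce}. For (a), let $T(u)=(T_1(u_1),\dots,T_d(u_d))$, where $T_j$ is the empirical CDF of $U_{1j},\dots,U_{mj}$. The map $T$ depends only on $\Gamma_m$, and it sends the grid onto the lattice $\{1/m,\dots,1\}^d$. Replacing the pseudo-observations by the normalized ranks $T(U_i)$ changes $\Ph\log(g/\go)$ by at most $2\Lambda\Delta_n=\Ot_p(\eps^2)$. We make this replacement, which preserves Lemma~\ref{lem:basic}. Write $h(g)^2=\int(\sqrt g-\sqrt{\go})^2$.

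\paragraph{Step 1 (Union bound).}
For $g$ in the net of (N2), put $\varphi=\sqrt{g/\go}$ and $a=c\cdot(\varphi\circ T)\le B^2$. The true law of the sample has density $\prod_ic(U_i)$ with respect to the uniform law. So Lemma~\ref{lem:grid} says that, under the true law,
\[
\E\left[\frac{\prod_i\varphi(T(U_i))}{(\Gamma_ma+B^2\omega)^m}\right]\le1 .
\]
Apply Markov's inequality, a union bound, and $\log x\le x-1$. With probability at least $1-e^{-s}$, every $g$ in the net satisfies
\begin{equation}\label{eq:union}
\tfrac12\,\Ph\log(g/\go)\le\Gamma_m(c-1)+\Gamma_m(a-c)+B^2\omega+\frac{H_n+s}{m}.
\end{equation}

\paragraph{Step 2 (Uniform margins).}
Expand $\E[(\Gamma_m(c-1))^2]$ as an average over pairs of index tuples. Suppose at most one pair among the $2d$ indices coincides. Then one of the two tuples has $d-1$ indices that occur nowhere else. The corresponding coordinates are independent uniform variables, independent of all others in the term. Integrating them out gives zero, because $\int c\,du_{-j}=1$. The remaining terms are bounded and form a fraction $O(m^{-2})$ of the total. Hence
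\begin{equation}\label{eq:margin}
\Gamma_m(c-1)=O_p(1/m).
\end{equation}

\paragraph{Step 3 (A Riemann sum).}
Let $\eta=\|c-\go\circ T\|_\infty$. By (3), (N1) and DKW, $\eta=\Ot_p(\eps)$. We have the pointwise relations
\[
\go(\varphi-1)=\tfrac12(g-\go)-\tfrac12\big(\sqrt g-\sqrt{\go}\big)^2,\qquad
\eta\,|\varphi-1|\le\tfrac14\big(\sqrt g-\sqrt{\go}\big)^2+B\eta^2 .
\]
With $w=\frac12(g-\go)-\frac14(\sqrt g-\sqrt{\go})^2$, they give
\[
a-c=c\cdot(\varphi\circ T-1)\le\big[\go(\varphi-1)+\eta|\varphi-1|\big]\circ T\le w\circ T+B\eta^2 .
\]
The function $w$ is $C$-Lipschitz and has integral $-h(g)^2/4$. Moreover, $\Gamma_m(w\circ T)$ is its Riemann sum on the lattice. Therefore
\begin{equation}\label{eq:riemann}
\Gamma_m(a-c)\le-\tfrac14h(g)^2+C/m+B\eta^2 .
\end{equation}

\paragraph{Step 4 (Conclusion).}
Insert \eqref{eq:margin} and \eqref{eq:riemann} into \eqref{eq:union}. Passing from the net to all of $\G$ changes $\Ph\log g$ and $h(g)^2$ by at most $C/n$. Thus
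\[
\sup_{g\in\G}\Big\{\Ph\log(g/\go)+\tfrac12h(g)^2\Big\}\le\Ot_p(\eps^2).
\]
Taking $g=\hat g$ and using Lemma~\ref{lem:basic}, we find
\begin{equation}\label{eq:final}
h(\hat g)^2\le2B\xi+\Ot_p(\eps^2).
\end{equation}
For an exact or redrawn normalizer, $\xi=0$. For a stored batch, note that $g-\go$ has integral zero, is bounded by $B$, and satisfies $\int(g-\go)^2\le4Bh(g)^2$. Bernstein's inequality and a union bound over the same net, with $H_n/M\le H_n/n=\Ot(\eps^2)$, give
\[
\xi\le\Ot_p(\eps)\,h(\hat g)+\Ot_p(\eps^2).
\]
In all cases \eqref{eq:final} yields $h(\hat g)=\Ot_p(\eps)$, and then $\xi=\Ot_p(\eps^2)$. By Cauchy--Schwarz, $\|\hat g-\go\|_1\le2h(\hat g)$. Condition (3) and the second claim of Lemma~\ref{lem:basic} now give \eqref{eq:star}. \qed

\section{Proof of Proposition~\ref{prop:fail} (Inaccurate implementations)}\label{app:fail}

Take equal priors, $c_1=c_2=1$ and $\lambda_n=\log n$. All marginals have the standard normal density $\phi$, with CDF $\Phi$, except that $f_{1\mid2}(x)=\phi(x)(1+\frac12\tanh^5x)$. Gaussian kernel estimates with bandwidth $n_y^{-1/5}$ satisfy (5).

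Put $t=n^{-4/15}$. The sieve of class 2 contains only the network $z=0$. The sieve of class 1 contains $z=0$ and the networks $z=z(u_2)$ specified below, which are uniformly Lipschitz and have $\|z\|_\infty=O(t)$. Let $\beta>0$ be the slope of $\log\mathrm{softplus}$ at $0$. The density $g_z$ defined by $z$ satisfies
\[
J_Q(g_z)=\beta(\Ph z-Qz)+O(t^2\log n),\qquad J_Q(g_0)=0 .
\]
So a nonzero network is selected whenever one has $\Ph z-Qz\gg n^{-8/15}\log n$. Let $\psi$ vanish outside $[0,1]$ and interpolate linearly between $(0,0)$, $(\frac14,1)$, $(\frac34,-1)$ and $(1,0)$.

\paragraph{Case (i).}
Let $k=\lceil n^{1/4}\rceil$ and $\psi_l(u_2)=\psi(ku_2-l+1)$. Use the $2^k$ networks $z=t\sum_{l=1}^k\pm\psi_l$, which have size $O(k)$. Each $\Ph z$ is a Riemann sum for $\int z=0$, so it is $O(1/m)$. The best signs give $-Qz=tZ$, where $Z=\sum_l|Q\psi_l|$. Each $Q\psi_l$ is centered with variance $1/(3kM)$, and is asymptotically normal because $M/k\to\infty$. Hence $\E Z\ge\sqrt{k/M}/C$ and $\E Z^2\le k/M$. By the Paley--Zygmund inequality, $tZ\ge n^{-31/60}/C$ with probability bounded away from zero. This suffices, since $31/60<8/15$.

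\paragraph{Case (ii).}
Let $k\asymp\sqrt n$ be a power of two, and round the empirical CDFs to the nearest multiple of $1/k$. Use the single nonzero network $z=t\psi(u_2)-\operatorname{dist}(u_2,k^{-1}\mathbb Z)$. It has depth and size $O(\log n)$, because the sawtooth is a scaled iterate of the tent map \citep{telgarsky}. The sawtooth vanishes at every pseudo-observation, so $\Ph z-Qz=1/(4k)+O(t/k)\asymp n^{-1/2}$. This again suffices.

\paragraph{The excess risk.}
In both cases the selected nonzero network has $Qz=o_p(t)$, and $z\ge t/3$ on a set of measure at least $1/4$. On $[-2,2]^2$, the errors in the marginals and priors are $o_p(t)$, so uniformly there
\[
\frac{\hat\pi_1\widehat p_1(x)}{\hat\pi_2\widehat p_2(x)}=\frac{1+\beta z(\Phi(x_2))+o_p(t)}{1+\frac12\tanh^5x_1}.
\]
For a small fixed $b>0$, DCC therefore chooses class 1 whenever $0<x_1<bt^{1/5}$, $|x_2|\le2$ and $z(\Phi(x_2))\ge t/3$. The Bayes rule chooses class 2 there, and these values of $x_2$ have normal measure at least $1/5$. Hence $E(n)$ is at least a constant times $\int_0^{bt^{1/5}}x^5\,dx\asymp t^{6/5}=n^{-8/25}$. \qed

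\end{document}
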